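\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Capa}{Cap}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Hitting Probabilities and Fractal Dimensions of Multivariate Gaussian Fields with Arbitrary Cross-Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dependence between the components of a multivariate Gaussian field can change the sets that the field hits and the dimensions of the random sets that it generates. The existing theory mostly concerns components that are independent or behave as if they were.

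In this paper, we allow an arbitrary matrix-valued spectral measure, subject to H\"older continuity and a weak nondegeneracy condition. We bound the probability that the graph hits a Borel set from both sides by capacities whose kernels differ by a logarithmic factor, and we determine the essential supremum of the Hausdorff dimension of every H\"older image of the intersection. We also find the Hausdorff and packing dimensions of images and graphs of Borel sets under an arbitrary drift, which answers a question of Balka for these fields. The proofs rest on a structure theorem: at resolution $r$, the covariance matrices of the increments take only polylogarithmically many shapes.
\end{abstract}

\section{Introduction}

Hitting probabilities are a basic tool for describing the sample paths of a random field. They decide which sets are polar, and they lead to the dimensions of level sets, inverse images and intersections. Kakutani \cite{Kak} characterized the polar sets of Brownian motion by capacity, and Khoshnevisan and Shi \cite{KS} did so for the Brownian sheet. Khoshnevisan and Xiao \cite{KX} expressed the dimension of the intersection of a Brownian image with a fixed set through thermal capacity. For Gaussian fields with independent and identically distributed components, Bierm\'e, Lacaux and Xiao \cite{BLX} treated anisotropic power variograms, Hakiki and Viens \cite{HV} allowed general variance functions, and Hakiki, Lee and Xiao \cite{HLX} studied the polarity of points in the critical dimension. Peres and Sousi \cite{PS} found the Hausdorff dimensions of images and graphs of fractional Brownian motion with a Borel drift. Balka \cite{Bal} found the packing dimensions for a large class of fields with independent components, and asked whether independence can be dropped \cite[Problem 1.7]{Bal}.

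The multivariate models of spatial statistics are built in order to describe dependence between components (see, e.g., \cite{GKS,Wac}), and much less is known about them. Zhou and Xiao \cite{ZX} studied how cross-dependence affects the estimation of the fractal indices $\alpha_{11}\le\alpha_{22}$ of a bivariate stationary process. For their class of processes, the graph has dimension
\[
\min\Big\{\frac{2+\alpha_{22}-\alpha_{11}}{\alpha_{22}},\ 3-\frac{\alpha_{11}+\alpha_{22}}2\Big\}.
\]
This formula comes from the dimension theory of Cuzick \cite{Cuz} and Xiao \cite{X95}, through the inequality
\begin{equation}\label{det}
\det\Cov\big(X(t)-X(s)\big)\ge c\prod_i\Var\big(X_i(t)-X_i(s)\big).
\end{equation}
Inequality \eqref{det} makes the covariance matrix comparable to its diagonal, so it excludes the dependence that could alter the answer. S\"onmez \cite{Son} computed dimensions of ranges and graphs under exact operator scaling. S\"ohl \cite{Soh} gave a sufficient condition for polarity that permits dependence but uses only a scalar bound on the increments. To our knowledge, matching bounds have not been available for a general cross-dependence structure.

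In this work, we consider a centered Gaussian field $X=\{X(t),t\in I\}$ with values in $\R^d$, where $I=[0,1]^N$. Put $T=[-1,1]^N$. By a \emph{matrix variogram} we mean a function
\begin{equation}\label{vario}
\Sigma(t)=\int_{\R^N\setminus\{0\}}|e^{i\langle\lambda,t\rangle}-1|^2\,F(d\lambda),
\end{equation}
where $F$ is a measure with values in the real nonnegative definite $d\times d$ matrices and $\int(1\wedge|\lambda|^2)\tr F(d\lambda)<\infty$. We assume that, for some matrix variogram $\Sigma$ and constants $c_0\in(0,1]$ and $\alpha\in(0,2]$,
\begin{equation}\label{A1}
\begin{gathered}
c_0\Sigma(t-s)\preceq\Cov\big(X(t)-X(s)\big)\preceq\Sigma(t-s)\quad(s,t\in I),\\
\tr\Sigma(t)\le c_0^{-1}|t|^\alpha\quad(t\in T).
\end{gathered}
\end{equation}
We call this Condition $(\mathbf A1)$, and we work with a continuous version of $X$. Every stationary field with a H\"older continuous covariance function satisfies $(\mathbf A1)$, with $F$ the real part of its spectral measure. The measure may be singular, the components need not have fractal indices, and the principal axes of $\Sigma(t)$ may turn as $t$ varies.

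Our main results are Theorems \ref{hit}, \ref{dim} and \ref{image}. Under a weak nondegeneracy condition, the first compares the probability that the graph $\Gr X=\{(t,X(t)):t\in I\}$ meets a Borel set $A$ with a capacity of $A$, up to a logarithmic factor in the kernel. The second gives an exact formula for the essential supremum of the Hausdorff dimension of any H\"older image of $\Gr X\cap A$. The third needs only $(\mathbf A1)$ and gives the dimensions of images and graphs of Borel sets under a Borel drift. It follows that cross-dependence never raises the dimension in Theorem \ref{dim} above its value for independent components.

The lower bounds use the classical second moment method. The difficulty lies in the upper bounds. Increments at different lags lie in thin ellipsoids with different orientations, so no single family of boxes is suitable for covering the path. For general Gaussian processes this difficulty is real, and the conclusions are false (Appendix B). Theorem \ref{shape} shows that \eqref{vario} leaves only a polylogarithmic number of essentially different ellipsoids at each resolution.

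Three questions remain open. First, a logarithmic factor in Theorem \ref{hit} is necessary, but we do not know its best exponent. Second, our nondegeneracy condition excludes fields such as a process paired with its derivative, for which a different kernel should be needed. Third, our results identify $\Sigma$, up to constant factors in the matrix order, as the object that governs these fractal properties. It would be useful to extend the estimation theory of \cite{ZX} to this object.

Section \ref{s2} defines the capacities, and Section \ref{s3} states the results. Section \ref{s4} applies them to the linear model of coregionalization. The main theorems are deduced from Theorem \ref{shape} in Section \ref{s5}. The Appendix contains the proof of Theorem \ref{shape} and the remaining arguments.

We use the following notation. For symmetric matrices, $P\preceq Q$ means that $Q-P$ is nonnegative definite. The symbol $\asymp$ denotes two-sided bounds up to constant factors. Hausdorff and packing dimensions are $\dim_H$ and $\dim_P$, with the conventions $\dim\emptyset=0$ and $\sup\emptyset=0$. We write $\mathcal P(A)$ for the probability measures with compact support contained in $A$, and $\ell(r)=\ln(e+1/r)$. Positive constants $c,C$ may depend on the field and may change from line to line. Likewise, $K_r$ denotes a quantity $C\ell(r)^{\kappa_0}$ whose exponent $\kappa_0$ depends only on $d$.

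\section{The kernels and capacities}\label{s2}

For $r>0$, let
\[
Q_r(t)=r^2\Id+\Sigma(t),
\]
and let $g_r(t,\cdot)$ be the density of the normal distribution $\mathcal N(0,Q_r(t))$. For two points $a=(s,x)$ and $b=(t,y)$ of $I\times\R^d$, define
\[
p_r(a,b)=g_r(t-s,y-x).
\]
For Brownian motion this is a regularized heat kernel. Given $\kappa\ge0$, set
\[
\mathcal E_\kappa(\mu)=\sup_{0<r\le1/2}\iint\frac{p_r(a,b)}{\ell(|t-s|+r)^\kappa}\,\mu(da)\mu(db),\qquad
\Capa_\kappa(A)=\sup_{\mu\in\mathcal P(A)}\frac1{\mathcal E_\kappa(\mu)}.
\]
For a map $\pi:I\times\R^d\to\R^{d'}$ and $\gamma>0$, set
\begin{gather*}
\mathcal I_\gamma^\pi(\mu)=\sup_{0<r\le1/2}\iint\frac{p_r(a,b)}{|\pi(a)-\pi(b)|^\gamma}\,\mu(da)\mu(db),\\
\Delta_\pi(A)=\sup\{\gamma>0:\ \mathcal I_\gamma^\pi(\mu)<\infty\text{ for some }\mu\in\mathcal P(A)\}.
\end{gather*}
These quantities are nonrandom, and they depend on the field only through $\Sigma$.

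\section{Hitting probabilities and fractal dimensions}\label{s3}

\subsection{Shapes of the increment covariance}

The eigenvalues of $Q_r(t)$, $t\in T$, lie between $r^2$ and a constant. When $d\ge2$, a power of $1/r$ matrices is needed to approximate all matrices with this property within logarithmic factors. A matrix variogram needs far fewer.

\begin{theorem}\label{shape}
Let $\Sigma$ be a matrix variogram with $\tr\Sigma(t)\le C|t|^\alpha$ on $T$. For every $r\in(0,1]$ there are a partition of $T$ into at most $K_r$ Borel sets $T_j$ and positive definite matrices $Q^{(j)}$ such that
\[
K_r^{-1}Q^{(j)}\preceq Q_r(t)\preceq Q^{(j)}\qquad\text{for all }t\in T_j.
\]
\end{theorem}

\begin{remark}
The proof is in Appendix D. It borrows three ideas from combinatorics and computer science: sampling according to sensitivity \cite{LS}, a subset-sum pigeonhole argument of the kind used to sparsify Cayley graphs \cite{HLMPZ}, and the Ramsey property of semialgebraic relations \cite{APPRS}.
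\end{remark}

\subsection{Hitting probabilities and intersections}

In this subsection we add Condition $(\mathbf A2)$: there are $c_1>0$ and $h_0\in(0,1/2]$ such that
\begin{equation}\label{A2}
\Var\big(\langle u,X(s)\rangle+\langle v,X(t)-X(s)\rangle\big)\ge c_1\big(|u|^2+|t-s|^2|v|^2\big)
\end{equation}
for all $u,v\in\R^d$ and all $s,t\in I$ with $|t-s|\le h_0$. A stationary field satisfies $(\mathbf A2)$ unless its components obey a linear differential equation of order at most one in some direction. In particular, $(\mathbf A2)$ holds if the spectral density is nonsingular on a set of positive Lebesgue measure, and it holds for all the processes of \cite{ZX}. These statements are proved in Appendix A.

\begin{theorem}[Hitting probabilities]\label{hit}
There is a constant $\kappa$, depending only on $d$, with the following property. If $(\mathbf A1)$ and $(\mathbf A2)$ hold and $M>0$, then there is a constant $C$ such that, for every Borel set $A\subset I\times[-M,M]^d$,
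\[
C^{-1}\Capa_0(A)\le\PP(\Gr X\cap A\ne\emptyset)\le C\Capa_\kappa(A).
\]
\end{theorem}

\begin{theorem}[Dimension of intersections]\label{dim}
Assume $(\mathbf A1)$ and $(\mathbf A2)$. For every Borel set $A\subset I\times\R^d$ and every locally H\"older continuous map $\pi:I\times\R^d\to\R^{d'}$,
\[
\esssup\,\dim_H\pi(\Gr X\cap A)=\Delta_\pi(A).
\]
\end{theorem}

For $A=E\times B$, the choice $\pi(t,x)=t$ gives the dimension of $E\cap X^{-1}(B)$, and $\pi(t,x)=x$ gives that of $X(E)\cap B$. The essential supremum appears because these sets may be empty with positive probability. For level sets, the measure $\mu$ can be eliminated.

\begin{corollary}[Level sets]\label{level}
Assume $(\mathbf A1)$ and $(\mathbf A2)$, and let $x\in\R^d$. Then
\[
\esssup\,\dim_HX^{-1}(x)=\sup\Big\{\gamma>0:\int_T\frac{dt}{|t|^\gamma\sqrt{\det\Sigma(t)}}<\infty\Big\}.
\]
Let $J(r)=\int_T(\det Q_r(t))^{-1/2}dt$. If $J(r)$ is bounded as $r\to0$, then $X$ hits $x$ with positive probability. If $\ell(r)^{-\kappa}J(r)$ is unbounded, then $x$ is polar.
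\end{corollary}

\begin{corollary}[Effect of cross-dependence]\label{comp}
Let $X$ and $X'$ satisfy $(\mathbf A1)$ and $(\mathbf A2)$ with variograms $\Sigma\preceq C\Sigma'$ on $T$. Then, for all $A$ and $\pi$ as in Theorem \ref{dim},
\[
\esssup\,\dim_H\pi(\Gr X\cap A)\le\esssup\,\dim_H\pi(\Gr X'\cap A).
\]
This applies in particular when $X'$ has independent components with the same laws as those of $X$.
\end{corollary}

\begin{remark}
One cannot take $\kappa=0$ in Theorem \ref{hit}. The real process with covariance $e^{-t^2}$ hits every point $x$ with positive probability, while $\Capa_0(I\times\{x\})=0$ by \eqref{leb} below. Thus the theorem leaves logarithmically critical sets undecided. For special fields, such sets are treated in \cite{KS,HLX}.
\end{remark}

\subsection{Images and graphs with drift}

The next result holds almost surely and requires no nondegeneracy.

\begin{theorem}[Images and graphs]\label{image}
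Assume $(\mathbf A1)$. Let $f:I\to\R^d$ be a Borel function, and let $E\subset I$ be a Borel set. Let $Y(t)$ denote either $X(t)+f(t)$ or $(t,X(t)+f(t))$, and put
\[
U_\mu(t,r)=\int\PP\big(|Y(t)-Y(s)|\le r\big)\,\mu(ds).
\]
Then, almost surely,
\begin{align*}
\dim_HY(E)&=\sup\Big\{\gamma>0:\ \exists\mu\in\mathcal P(E),\ \iint\E|Y(t)-Y(s)|^{-\gamma}\mu(ds)\mu(dt)<\infty\Big\},\\
\dim_PY(E)&=\sup\Big\{\gamma>0:\ \exists\mu\in\mathcal P(E),\ \liminf_{r\to0}r^{-\gamma}U_\mu(t,r)=0\ \ \mu\text{-a.e.}\Big\}.
\end{align*}
\end{theorem}

\begin{remark}
Balka \cite{Bal} proved the second formula for independent components, without stationarity and under a weaker continuity assumption. The first part of his Problem 1.7 asks for an extension to dependent components. Theorem \ref{image} provides it under $(\mathbf A1)$. Appendix B shows that the extension fails for general H\"older continuous Gaussian processes.
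\end{remark}

\section{An example: the linear model of coregionalization}\label{s4}

A standard construction in geostatistics mixes independent fields, each with its own geometric or zonal anisotropy \cite{Wac}. Let
\[
X(t)=\sum_{k=1}^qA_kZ_k(L_kt),
\]
where $A_k$ and $L_k$ are nonzero rectangular matrices and the fields $Z_k$ are independent. The components of $Z_k$ are independent copies of a Mat\'ern field with smoothness $\alpha_k/2\in(0,1)$. Then
\[
\Sigma(t)\asymp\sum_k|L_kt|^{\alpha_k}A_kA_k^\top\qquad(t\in T).
\]
We assume that this matrix is nonsingular for $t\ne0$. By Appendix A, Conditions $(\mathbf A1)$ and $(\mathbf A2)$ hold.

In general, no change of basis produces \eqref{det} in this model. For instance, take $N=3$, $d=2$ and $\Sigma(t)\asymp\sum_{k=1}^3|t_k|^{\alpha}v_kv_k^\top+|t|^\beta\Id$, where $\alpha<\beta$ and the $v_k$ are pairwise nonparallel. Small increments along the $k$th axis are nearly parallel to $v_k$, so \eqref{det} would force all three $v_k$ to be basis directions.

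For $S\subset\{1,\dots,q\}$, let
\[
\mathsf a(S)=\rank\sum_{k\in S}A_kA_k^\top,\qquad \mathsf b(S)=\rank\sum_{k\in S}L_k^\top L_k.
\]
Let $\mathcal B$ be the set of $w\in[0,\infty)^q$ such that $\sum_kw_k=d$ and $\sum_{k\in S}w_k\le\mathsf a(S)$ for all $S$. Let $\mathcal B_\le$ consist of those $w\in\mathcal B$ for which
\[
\sum_{k\in S}\alpha_kw_k\le2\,\mathsf b(S)\qquad\text{for all nonempty }S,
\]
and define $\mathcal B_<$ by making these last inequalities strict.

\begin{proposition}\label{lmc}
If $\mathcal B_\le$ is empty, then all points are polar for $X$. If $\mathcal B_<$ is nonempty, then $X$ hits each $x\in\R^d$ with positive probability, and
\[
\esssup\,\dim_HX^{-1}(x)=N-\frac12\min_{w\in\mathcal B_\le}\sum_k\alpha_kw_k.
\]
\end{proposition}

The proof is in Appendix C. As a simple case, take $N=1$ and $X=(Z_1+Z_2,\,Z_1-Z_2)$, with $\alpha_1=1/2$ and $\alpha_2=7/4$. Both components have fractal index $1/2$, and points are polar. Independent components with the same laws have level sets of dimension $1/2$, in the sense of the essential supremum.

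\section{Proof of the main results}\label{s5}

Theorem \ref{shape} enters only through the following lemma, which is proved at the end of the section.

\begin{lemma}\label{key}
Assume $(\mathbf A1)$, and let $r\in(0,1]$. There are an event $\Omega_r$ with $\PP(\Omega_r^c)\le r^d$ and a nonrandom function $G_r\ge0$ with $\int_{\R^d}G_r\le K_r$ such that, on $\Omega_r$,
\begin{equation}\label{dom}
g_r(t-s,y)\le G_r(y')
\end{equation}
whenever $s,t\in I$ and $|y'-y\pm(X(t)-X(s))|\le r$ for one of the two signs. If $(\mathbf A2)$ also holds, then
\begin{equation}\label{max}
\E\sup_{b\in\Gr X}p_r(a,b)\le K_r\qquad\text{for all }a\in I\times\R^d.
\end{equation}
\end{lemma}

We use two standard facts. By the Jankov--von Neumann theorem \cite[Theorem 18.1]{Kec}, a Borel subset of a product of Polish spaces has a universally measurable selector on its projection. In particular, a probability measure on the image of a Borel set under a Borel map can be lifted to that set. By Frostman's lemma \cite[Appendix B]{BP}, an analytic set of Hausdorff dimension greater than $\beta$ carries a probability measure $\nu$ with $\nu(B(z,\rho))\le C\rho^\beta$ for all balls. The events below are analytic subsets of the space of continuous paths, so they are measurable after completion.

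\begin{proof}[Proof of Theorem \ref{hit}]
Cover $I$ by a bounded number of closed cubes of diameter at most $h_0$, and split $A$ accordingly. One part carries a fixed fraction of the hitting probability. For each $\mu\in\mathcal P(A)$, one part carries a fixed fraction of its mass. We may therefore assume that $|t-s|\le h_0$ for any two points $a=(s,x)$ and $b=(t,y)$ of $A$.

\emph{Upper bound.} Given $a,b\in A$ and $r\le1/2$, choose $h=2^{-n}$, $n\ge0$, with $h/2<|t-s|+r\le h$. By \eqref{A1} and \eqref{A2}, $\Sigma(t-s)\succeq c_1|t-s|^2\Id$. Hence $Q_r(t-s)\preceq Q_h(t-s)\preceq CQ_r(t-s)$, which gives
\begin{equation}\label{scale}
p_r(a,b)\le Cp_h(a,b).
\end{equation}
Suppose that the hitting probability $P$ is positive. As in the argument for Markov chains in \cite{BPP}, we use a hitting distribution. Select a point of $\Gr X\cap A$ measurably, and let $\mu$ be its law conditional on $\Gr X\cap A\neq\emptyset$. By \eqref{max},
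\[
\int p_h(a,b)\,\mu(db)\le K_h/P\qquad\text{for all }a\text{ and }h.
\]
Write $K_{2^{-n}}\le C(n+1)^{\kappa_0}$ and take $\kappa=\kappa_0+2$. Then \eqref{scale} yields
\[
\mathcal E_\kappa(\mu)\le C\sum_{n\ge0}(n+1)^{-\kappa}\iint p_{2^{-n}}\,d\mu\,d\mu\le C/P.
\]
Restricting $\mu$ to a compact subset of $A$ of mass at least $1/2$ and normalizing, we obtain $P\le C\Capa_\kappa(A)$.

\emph{Lower bound.} Let $\mu\in\mathcal P(A)$ have $\mathcal E_0(\mu)<\infty$. Let $\psi_r$ be the density of $\mathcal N(0,\frac12r^2\Id)$, and define the random measure
\[
m_r(ds\,dx)=\psi_r(X(s)-x)\,\mu(ds\,dx).
\]
Since $c_1\Id\preceq\Cov X(s)\preceq C\,\Id$ and $x$ is bounded, the total mass satisfies $\E\|m_r\|\ge c_2$ for a constant $c_2>0$.

Let $\xi,\xi'$ have density $\psi_r$ and be independent of each other and of $X$. Then $\E[\psi_r(X(s)-x)\psi_r(X(t)-y)]$ is the joint density of $X(s)+\xi$ and $V=X(t)-X(s)+\xi'-\xi$ at $(x,y-x)$. The covariance of $V$ lies between $c_0Q_r(t-s)$ and $Q_r(t-s)$, so its density at $y-x$ is at most $Cp_r(a,b)$. By \eqref{A2}, the conditional covariance of $X(s)+\xi$ given $V$ is at least $c_1\Id$, so the conditional density is bounded. Therefore
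\begin{equation}\label{second}
\E[m_r(da)\,m_r(db)]\le Cp_r(a,b)\,\mu(da)\mu(db).
\end{equation}
The Paley--Zygmund inequality gives
\begin{equation}\label{PZ}
\PP(\|m_r\|\ge c_2/2)\ge c/\mathcal E_0(\mu).
\end{equation}
With at least this probability, $\|m_{1/n}\|\ge c_2/2$ for infinitely many $n$. If $\Gr X$ misses the compact support of $\mu$, then $\|m_r\|\to0$ as $r\to0$. The lower bound follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dim}]
Hausdorff dimension is countably stable, and a measure of finite energy can be restricted to any compact set of positive mass. Hence we may assume that $A$ is bounded and that $|t-s|\le h_0$ on $A$. Let $\theta\in(0,1]$ be a H\"older exponent of $\pi$ on $A$.

\emph{Upper bound.} Suppose that $\dim_H\pi(\Gr X\cap A)>\beta$ with positive probability, and let $0<\gamma<\beta$. By Frostman's lemma and lifting, there is a constant $C_*$ such that, with positive probability, $\Gr X\cap A$ carries a probability measure $m$ satisfying
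\[
m\big(\pi^{-1}B(z,\rho)\big)\le C_*\rho^\beta\qquad\text{for all }z\text{ and }\rho.
\]
These requirements define a Borel set of pairs (path, measure). Select $m$ measurably when it exists, and put $m=0$ otherwise. Then $\mu=\E m$ is a nonzero finite measure carried by $A$. By \eqref{max}, for $a\in A$,
\begin{equation}\label{ball}
\int_{|\pi(a)-\pi(b)|\le\rho}p_h(a,b)\,\mu(db)\le C_*K_h\,\rho^\beta.
\end{equation}
Put $\eta=\theta\alpha/4$. Suppose that $h$ is small, $|t-s|\le h$ and $|\pi(a)-\pi(b)|>h^\eta$. Then $|y-x|\ge ch^{\alpha/4}$, while $Q_h(t-s)\preceq Ch^\alpha\Id$. Hence $p_h(a,b)\le h^{-d}\exp(-ch^{-\alpha/2})$. For the points with $|\pi(a)-\pi(b)|\le h^\eta$, we apply \eqref{ball} with $\rho=2^{-j}h^\eta$ and sum over $j\ge0$. Altogether, for all $h\le1$,
\[
\int_{|t-s|\le h}\frac{p_h(a,b)}{|\pi(a)-\pi(b)|^\gamma}\,\mu(db)
\le CK_hh^{\eta(\beta-\gamma)}+Ch^{-d-\eta\gamma}e^{-ch^{-\alpha/2}}.
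\]
The right side is summable over $h=2^{-n}$. By \eqref{scale}, $\mathcal I^\pi_\gamma(\mu)<\infty$. After restricting $\mu$ to a compact subset of $A$ and normalizing, we get $\Delta_\pi(A)\ge\gamma$.

\emph{Lower bound.} Let $\mu\in\mathcal P(A)$ have $\mathcal I^\pi_\gamma(\mu)<\infty$. Since $\pi$ is bounded on $A$, also $\mathcal E_0(\mu)<\infty$. By \eqref{second}, \eqref{PZ} and Markov's inequality, there is a constant $C'$ such that, with positive probability,
\[
c_2/2\le\|m_r\|\le C',\qquad\iint|\pi(a)-\pi(b)|^{-\gamma}m_r(da)m_r(db)\le C'
\]
for infinitely many $r=1/n$. A weak limit point $m$ of these measures is nonzero and is carried by $\Gr X\cap\operatorname{supp}\mu$. By lower semicontinuity, $m\circ\pi^{-1}$ has finite $\gamma$-energy. Thus $\dim_H\pi(\Gr X\cap A)\ge\gamma$ with positive probability.
\end{proof}

\begin{proof}[Proof of Corollary \ref{level}]
Let $k\ge0$ be a continuous positive definite function on $\R^N$, and write $\langle\mu,\nu\rangle_k=\iint k(t-s)\mu(ds)\nu(dt)$. Let $\nu$ be Lebesgue measure on $[-1,2]^N$, and let $\mu\in\mathcal P(I)$. Then $\langle\mu,\nu\rangle_k\ge\int_Tk$. Splitting $\nu$ over $3^N$ unit cubes gives $\langle\nu,\nu\rangle_k\le9^N\int_Tk$. By the Cauchy--Schwarz inequality,
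\begin{equation}\label{leb}
\langle\mu,\mu\rangle_k\ge9^{-N}\int_Tk(t)\,dt.
\end{equation}
For Lebesgue measure on $I$, we have $\langle\mu,\mu\rangle_k\le\int_Tk$.

On $I\times\{x\}$, the kernel $p_r$ is a constant multiple of
\[
(\det Q_r(t-s))^{-1/2}=c\int_{\R^d}\exp\big(-u^\top Q_r(t-s)u\big)\,du,
\]
which is positive definite by \eqref{vario} and the L\'evy--Khintchine formula. The two bounds therefore apply to $k(t)=(\det Q_r(t))^{-1/2}(|t|^2+\varepsilon^2)^{-\gamma/2}$. Letting $\varepsilon,r\to0$ and using Theorem \ref{dim} gives the dimension formula. For the other assertions, take $\gamma=0$ and use Theorem \ref{hit}, noting that $\mathcal E_\kappa(\mu)\ge\ell(r)^{-\kappa}\iint p_r\,d\mu\,d\mu$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{comp}]
We may take $C\ge1$, so that $X'$ satisfies $(\mathbf A1)$ with the variogram $C\Sigma'$. Lemma \ref{key} and the upper bound in Theorem \ref{dim} do not use the lower bound on the covariance in \eqref{A1}. They therefore apply to $X$ with the variogram $C\Sigma'$, which proves the inequality. The field with independent components inherits $(\mathbf A1)$ and $(\mathbf A2)$ from $X$, with $\Sigma'$ the diagonal of $\Sigma$, and $\Sigma\preceq d\,\Sigma'$.
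\end{proof}

\begin{proof}[Proof of Theorem \ref{image}]
The graph is the image of the field $(0,X(t))$ with drift $(t,f(t))$, so it suffices to treat $Y=X+f$. The lower bound for $\dim_H$ is the energy method, and that for $\dim_P$ is \cite[Theorem 1.2]{Bal}. Both hold for every jointly measurable random map.

For the upper bounds, put $P_r(s,t)=\PP(|Y(t)-Y(s)|\le r)$. By \eqref{A1},
\[
P_r(s,t)\le e^{1/2}\,\E e^{-|Y(t)-Y(s)|^2/(2r^2)}\le Cr^dg_r\big(t-s,f(t)-f(s)\big).
\]
Almost every outcome belongs to $\Omega_r$ for all small dyadic $r$. Fix such an outcome, and let $y(\cdot)$ be the corresponding path of $Y$. Tile $\R^d$ by cubes $D$ of diameter $r/2$. If $y(t)\in D$, then \eqref{dom} gives $P_r(s,t)\le Cr^dG_r(z-y(s))$ for every $z\in D$. Integrating over $z\in D$ and summing over the cubes, we find
\begin{equation}\label{cubes}
\sum_D\ \sup_{t:\,y(t)\in D}P_r(s,t)\le K_r\qquad\text{for all }s\in I.
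\end{equation}
The kernel $P_r$ is nonrandom. Thus any measure built from the fixed path $y$ is admissible on the right sides of the two formulas.

Let $0<\beta<\dim_Hy(E)$. Lifting a Frostman measure and restricting it to a compact set gives $\mu\in\mathcal P(E)$ with $\mu(y^{-1}D)\le Cr^\beta$ for all $D$. By \eqref{cubes}, $\iint P_r\,d\mu\,d\mu\le CK_rr^\beta$ for small dyadic $r$. Summing over these $r$ shows that the expected $\gamma$-energy of $\mu$ is finite for all $\gamma<\beta$. This proves the first formula.

Next let $0<\beta<\dim_Py(E)$. By \cite[Theorem 2.2 and Lemma 2.3]{Bal}, there is $\mu\in\mathcal P(E)$ whose image $\nu=\mu\circ y^{-1}$ satisfies
\[
\liminf_{\rho\to0}\rho^{-\beta}\nu(B(y(t),\rho))=0\qquad\text{for $\mu$-a.e. }t.
\]
The closed ball $B(y(t),r/2)$ contains the cube in which $y(t)$ lies. Hence \eqref{cubes} gives
\[
\int\frac{U_\mu(t,r)}{\nu(B(y(t),r/2))}\,\mu(dt)\le K_r.
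\]
Let $\varepsilon>0$. By Markov's inequality and the Borel--Cantelli lemma, for $\mu$-a.e.\ $t$ the integrand is at most $r^{-\varepsilon}$ for all small dyadic $r$. By monotonicity, $U_\mu(t,\rho)\le\rho^{-\varepsilon}\nu(B(y(t),\rho))$ for all small $\rho$. So the right side of the second formula is at least $\beta-\varepsilon$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{key}]
Consider the real Gaussian process $\langle u,X(t)-X(s)\rangle$, indexed by the triples $(s,t,u)$ with $u^\top Q_r(t-s)u\le1$. Its variance is at most $1$. Since $|u|\le1/r$, \eqref{A1} shows that its $\varepsilon$-covering number in the canonical metric is at most $(C/(r\varepsilon))^C$ for $\varepsilon\le1$. By Dudley's bound and the Borell--TIS inequality \cite[Theorems 1.3.3 and 2.1.1]{AT}, its supremum is at most $C\sqrt{\ell(r)}$ on an event $\Omega_r$ with $\PP(\Omega_r^c)\le r^d$.

Put $H=C\sqrt{\ell(r)}+1$ and $Q=Q_r(t-s)$. On $\Omega_r$, the vectors $y,y'$ of the lemma satisfy $|Q^{-1/2}y'|\le|Q^{-1/2}y|+H$, and therefore
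\[
\frac{|Q^{-1/2}y'|^2}{4H^2}\le\frac{|Q^{-1/2}y|^2}2+\frac12.
\]
By Theorem \ref{shape}, $K_r^{-1}Q^{(j)}\preceq Q\preceq Q^{(j)}$ for some $j$. So \eqref{dom} holds with
\[
G_r(y')=K_r\sum_j(\det Q^{(j)})^{-1/2}\exp\Big(-\frac{|(Q^{(j)})^{-1/2}y'|^2}{4H^2}\Big).
\]
Each summand has integral $CH^d$, and there are at most $K_r$ summands. Hence $\int G_r\le K_r$.

Finally, let $a=(s,x)$. On $\Omega_r$, \eqref{dom} gives $p_r(a,(t,X(t)))\le G_r(X(s)-x)$ for all $t$. Off $\Omega_r$, we use $p_r\le r^{-d}$. Under $(\mathbf A2)$ the density of $X(s)$ is bounded uniformly in $s$, so the expectation in \eqref{max} is at most $C\int G_r+1$.
\end{proof}

\section{Appendix}

\begin{proof}[A. Condition $(\mathbf A2)$ for stationary fields]
Let $X$ be stationary with Hermitian spectral measure $\widetilde F$. For a lag $t$, the variance in \eqref{A2} is the squared norm in $L^2(\widetilde F)$ of the function $\lambda\mapsto u+(e^{i\langle\lambda,t\rangle}-1)v$.

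Suppose that $(\mathbf A2)$ fails. Then there are $t_n\to0$ and $u_n,v_n$ with $|u_n|^2+|t_n|^2|v_n|^2=1$ for which this norm tends to zero. Write $t_n=|t_n|\theta_n$ with $|\theta_n|=1$. Along a subsequence, $\theta_n\to\theta$, $u_n\to u$ and $|t_n|v_n\to w$, where $(u,w)\ne0$. By Fatou's lemma,
\[
u+i\langle\lambda,\theta\rangle w=0\quad\text{in }L^2(\widetilde F).
\]
This says that $\langle w,X\rangle$ has a mean square derivative in the direction $\theta$, equal to $-\langle u,X\rangle$.

Such a relation is impossible if the absolutely continuous part of $\widetilde F$ has a nonsingular density on a set of positive measure. It is also impossible if $\Cov X(0)$ is nonsingular and $\Sigma(t)\succeq c|t|^\beta\Id$ near $0$ for some $\beta<2$. In that case differentiability forces $w=0$, and then $u=0$. The second criterion covers the processes of \cite{ZX} and the model of Section \ref{s4}.
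\end{proof}

\begin{proof}[B. A counterexample without $(\mathbf A1)$]
Let $\varphi$ be a planar fractional Brownian motion on $[0,1]$ with Hurst index $1/3$. For fixed $\xi\ne0$ and $\eta\in\R^2$, consider the occupation measure of $t\mapsto\xi\varphi(t)+t\eta$. The expected squared $L^2$ norm of its Fourier transform is at most $C\xi^{-2}\iint|t-s|^{-2/3}ds\,dt<\infty$. So the range of this curve has positive area almost surely. By Fubini's theorem, we can fix one path $\varphi$, H\"older continuous of order $1/4$, for which this holds for almost all $(\xi,\eta)$.

With this nonrandom $\varphi$, set
\[
X(t)=\zeta+t\eta+\xi\varphi(t),
\]
where $\zeta,\eta\in\R^2$ and $\xi\in\R$ are independent standard normal variables. This Gaussian process is H\"older continuous and satisfies $(\mathbf A2)$. Its range has positive area, and because of $\zeta$ it hits every point with positive probability.

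For $|t-s|\le r$, however,
\[
\det\big(r^2\Id+\Cov(X(t)-X(s))\big)\le Cr^{5/2},\qquad\PP(|X(t)-X(s)|\le r)\ge cr^{3/4}.
\]
Every $\mu\in\mathcal P([0,1])$ satisfies $\mu\otimes\mu\{|t-s|\le r\}\ge cr$, and $\liminf_{r\to0}\mu(B(t,r))/r>0$ for $\mu$-a.e.\ $t$. If $p_r$ is defined from the true covariance of the increments, it follows that $\iint p_r\,d\mu\,d\mu\ge cr^{-1/4}$ on $I\times\{x\}$. Thus $\Capa_\kappa(I\times\{x\})=0$ for every $\kappa$, and the conclusion of Theorem \ref{hit} fails. Likewise, both right sides in Theorem \ref{image} are at most $7/4$, although the range has dimension $2$.
\end{proof}

\begin{proof}[C. Proof of Proposition \ref{lmc}]
Let $B_1,B_2,\dots$ be finitely many nonnegative definite matrices with nonsingular sum, and let $y_1\ge y_2\ge\dots>0$. Each partial sum $B_1+\dots+B_k$ is comparable to the orthogonal projection onto its range. Summation by parts then gives
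\[
\det\sum_ky_kB_k\asymp\prod_ky_k^{n_k},
\]
where $n_k$ is the increase in rank at step $k$. By Edmonds' greedy theorem (see \cite{Lov}), $(n_k)$ maximizes $\sum_kw_k\ln y_k$ over the base polytope of the rank function. For $B_k=A_kA_k^\top$, that polytope is $\mathcal B$. Hence, for almost all $t\in T$,
\begin{equation}\label{lmcdet}
(\det\Sigma(t))^{-1/2}\asymp\min_{w\in\mathcal B}\prod_k|L_kt|^{-\alpha_kw_k/2}.
\end{equation}

Add the index $0$, with $L_0=\Id/\sqrt N$, and extend $\mathsf b$ accordingly. After rescaling, we may assume that $|L_kt|\le1$ on $T$ for all $k$. For $v\in[0,\infty)^{q+1}$, let
\[
D_v=\{t\in T:|L_kt|\le2^{-v_k},\ 0\le k\le q\}.
\]
The determinant estimate, applied to $\sum_k4^{v_k}L_k^\top L_k$, shows that $D_v$ has volume $\asymp2^{-\widehat{\mathsf b}(v)}$, where $\widehat{\mathsf b}(v)=\int_0^\infty\mathsf b(\{k:v_k>\tau\})\,d\tau$. This function is convex because $\mathsf b$ is submodular \cite{Lov}. For $\gamma\ge0$, put
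\[
\Psi_\gamma(w,v)=\gamma v_0+\frac12\sum_{k\ge1}\alpha_kw_kv_k-\widehat{\mathsf b}(v),\qquad
\Phi_\gamma(v)=\min_{w\in\mathcal B}\Psi_\gamma(w,v).
\]
By \eqref{lmcdet} and a dyadic decomposition of each $|L_kt|$,
\begin{equation}\label{lmcint}
c\sup_v2^{\Phi_\gamma(v)}\le\int_T\frac{dt}{|t|^\gamma\sqrt{\det\Sigma(t)}}\le C\sum_{v\in\{0,1,2,\dots\}^{q+1}}2^{\Phi_\gamma(v)}.
\end{equation}

Let $w\in\mathcal B_<$ and $0\le\gamma<N-\frac12\sum_k\alpha_kw_k$. Then $\Psi_\gamma(w,\cdot)$ is negative at the indicator of every nonempty set. Integrating over the level sets of $v$ gives $\Phi_\gamma(v)\le-c\max_kv_k$, so the integral converges.

Conversely, if the integral converges, then $\Phi_\gamma\le0$ by \eqref{lmcint} and homogeneity. Whenever $\Phi_\gamma\le0$, the minimax theorem on $\mathcal B\times[0,1]^{q+1}$ gives $w\in\mathcal B$ with $\Psi_\gamma(w,\cdot)\le0$. Evaluating at indicators shows that $w\in\mathcal B_\le$ and $\gamma\le N-\frac12\sum_k\alpha_kw_k$. A nonempty $\mathcal B_<$ is dense in $\mathcal B_\le$, so Corollary \ref{level} proves the second assertion.

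If $\mathcal B_\le$ is empty, the same minimax argument gives $v$ with $\Phi_0(v)>0$. Let $r=2^{-n\max_kv_k}$. On $D_{nv}$ we have $Q_r(t)\preceq C\sum_k2^{-n\alpha_kv_k}A_kA_k^\top$. Therefore $J(r)\ge c2^{n\Phi_0(v)}$, and points are polar by Corollary \ref{level}.
\end{proof}

\noindent\textit{D. Proof of Theorem \ref{shape}.} We need a geometric lemma, whose proof comes last.

\begin{lemma}\label{tri}
There is an integer $C_d$, depending only on $d$, with the following property. Let $k\ge2$. Among any $k^{C_d}$ pairs $(c_i,u_i)\in\R^d\times\R^d$ with $\langle c_i,u_i\rangle\ne0$, one can choose $k$ pairs and order them so that
\[
|\langle c_i,u_j\rangle|\ge\frac{|\langle c_i,u_i\rangle|}{3d}\qquad\text{whenever $i$ precedes $j$}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{shape}]
\emph{Step 1: reductions.} Write $F(d\lambda)=R(\lambda)\,\tr F(d\lambda)$, where $R(\lambda)$ is nonnegative definite with trace $1$. For $z=(\lambda,j)$ with $1\le j\le d$, put
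\[
c_z=R(\lambda)^{1/2}e_j,\qquad\rho_z(t)=\frac{|e^{i\langle\lambda,t\rangle}-1|}{1\wedge|\lambda|}.
\]
Let $\Pi$ be the product of $(1\wedge|\lambda|^2)\tr F(d\lambda)$ and counting measure in $j$. Then $\Pi$ is finite, $|c_z|\le1$, and
\[
u^\top\Sigma(t)u=\int\phi_z(t,u)^2\,\Pi(dz),\qquad\phi_z(t,u)=\rho_z(t)\,|\langle c_z,u\rangle|.
\]
Each $\rho_z$ is even and subadditive on $\R^N$, and $\rho_z\le2\sqrt N$ on $T$.

For $\Lambda\ge1$, averaging $\tr\Sigma(t)$ over $|t|\le1/\Lambda$ gives $\tr F\{|\lambda|>\Lambda\}\le C\Lambda^{-\alpha}$. We choose $\Lambda=Cr^{-2/\alpha}$ so that the frequencies above $\Lambda$ contribute at most $r^2\Id$ to $\Sigma(t)$. Removing them changes $Q_r(t)$ by at most a factor $2$. We may thus assume that $\rho_z(t)\le\Lambda|t|$ for all $z$.

Write $\|u\|_t=(u^\top Q_r(t)u)^{1/2}$. Then $\|u\|_t\ge r|u|$ and
\[
\big|\|u\|_t-\|u\|_{t'}\big|\le C\Lambda|t-t'|\,|u|.
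\]
Consequently, there is a finite set $T'\subset T$ with $\ln\#T'\le C\ell(r)$ such that each $Q_r(t)$ is within a factor $4$ of its value at a nearest point of $T'$. It suffices to prove the theorem on $T'$.

\emph{Step 2: a square integrable envelope.} Let
\[
\mathcal X=\{(t,u):t\in T,\ \|u\|_t=1\},\qquad S(z)=\sup_{x\in\mathcal X}\phi_z(x).
\]
Then $S\le C/r$, and $\int\phi_z(x)^2\Pi(dz)\le1$ for every $x\in\mathcal X$. We claim that
\begin{equation}\label{weak}
\Pi\{S>\tau\}\le K_r\tau^{-2}\qquad\text{for all }\tau\ge1.
\end{equation}
Choose an integer $k$, with $2\le k\le C\ell(r)$, such that $[-k,k]^N$ can be covered by fewer than $2^k$ sets of diameter $r/(2\Lambda)$. This is possible because $(Ck\Lambda/r)^N$ sets suffice. Put $n=k^{C_d}$ and $\vartheta=1/(6dk)$. Suppose that $p=\Pi\{S>\tau\}$ exceeds $n^2/(\vartheta\tau)^2$.

For each $z$ with $S(z)>\tau$, let $x(z)$ be the first point of a fixed dense sequence in $\mathcal X$ for which $\phi_z(x(z))>\tau$. Draw $z_1,\dots,z_n$ independently from the normalized restriction of $\Pi$ to $\{S>\tau\}$. For $i\ne j$, Chebyshev's inequality, conditionally on $z_j$, shows that $\phi_{z_i}(x(z_j))>\vartheta\tau$ has probability at most $1/(p\vartheta^2\tau^2)<n^{-2}$. So there is a sample for which, writing $x(z_i)=(t_i,u_i)$, $\rho_i=\rho_{z_i}$ and $c_i=c_{z_i}$,
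\[
\rho_i(t_i)|\langle c_i,u_i\rangle|>\tau,\qquad
\rho_i(t_j)|\langle c_i,u_j\rangle|\le\vartheta\tau\quad(i\ne j).
\]
Apply Lemma \ref{tri} and relabel the chosen pairs as $1,\dots,k$. Since $|u_i|\le1/r$, we obtain
\begin{equation}\label{triang}
\rho_i(t_i)>r,\qquad\rho_i(t_j)\le3d\vartheta\rho_i(t_i)=\frac{\rho_i(t_i)}{2k}\quad(i<j\le k).
\end{equation}
Two of the $2^k$ subset sums of $t_1,\dots,t_k$ are within $r/(2\Lambda)$ of each other. Hence there are $\varepsilon_j\in\{-1,0,1\}$, not all zero, with $|\sum_j\varepsilon_jt_j|\le r/(2\Lambda)$. Let $i$ be the first index with $\varepsilon_i\ne0$. By subadditivity,
\[
\rho_i(t_i)\le\rho_i\Big(\sum_j\varepsilon_jt_j\Big)+\sum_{j>i}\rho_i(t_j)\le\frac r2+\frac{\rho_i(t_i)}2.
\]
This contradicts the first inequality in \eqref{triang}, and \eqref{weak} follows. Integrating it over $1\le\tau\le C/r$ gives
\[
W:=d+\int S^2\,d\Pi\le K_r.
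\]

\emph{Step 3: a small set of directions.} For each $t\in T'$, take a $1/(4\sqrt W)$-net of the unit sphere of $\|\cdot\|_t$, in that norm, with at most $(C\sqrt W)^d$ points. These nets form a set $\mathcal X'\subset\mathcal X$ with $\ln\#\mathcal X'\le C\ell(r)$.

Let $x=(t,u)\in\mathcal X'$ have $r|u|<1/2$, so that $\int\phi_z(x)^2\Pi(dz)\ge3/4$. Put
\[
Z_x=\{z:\phi_z(x)>S(z)/(2\sqrt W)\}.
\]
The complement of $Z_x$ contributes at most $1/4$ to the integral. Hence $\int_{Z_x}S^2d\Pi\ge1/2$. A point drawn from the probability measure proportional to $S^2d\Pi$ therefore lies in $Z_x$ with probability at least $1/(2W)$. By a union bound, there is a set $Z'\subset\{S>0\}$ of at most $\lceil2W(1+\ln\#\mathcal X')\rceil\le K_r$ points that meets every such $Z_x$. If there is no such $x$, take $Z'=\emptyset$.

For $t\in T'$, define
\[
\mathcal V_t=\{re_1,\dots,re_d\}\cup\{\rho_z(t)c_z/S(z):z\in Z'\},\qquad
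\|u\|'_t=\max_{v\in\mathcal V_t}|\langle v,u\rangle|.
\]
By the definition of $S$, $\|u\|_t'\le\|u\|_t$. At every point of the net, $\|u\|'_t\ge1/(2\sqrt W)$. Indeed, this follows from the choice of $Z'$ if $r|u|<1/2$, and from the vectors $re_i$ otherwise. The triangle inequality now gives
\begin{equation}\label{norms}
\frac{\|u\|_t}{4\sqrt W}\le\|u\|'_t\le\|u\|_t\qquad\text{for all }u\in\R^d.
\end{equation}

\emph{Step 4: counting the shapes.} Choose $v_1,\dots,v_d\in\mathcal V_t$ with $|\det(v_1,\dots,v_d)|$ maximal. By Cramer's rule, every vector of $\mathcal V_t$ is a combination of these with coefficients in $[-1,1]$. Thus $\|u\|_t'\le\sum_i|\langle v_i,u\rangle|$, and \eqref{norms} gives
\[
d^{-1}\sum_iv_iv_i^\top\preceq Q_r(t)\preceq16dW\sum_iv_iv_i^\top.
\]
The first inequality implies $|v_i|\le C$. Testing the second on a unit vector orthogonal to all $v_j$, $j\neq i$, gives $|v_i|\ge r/K_r$. Round each length $|v_i|$ up to a power of $2$, which changes $\sum_iv_iv_i^\top$ by at most a factor $4$. Each rounded vector has one of at most $C\ell(r)$ lengths and one of at most $d+\#Z'$ directions, and these lists do not depend on $t$. So at most $K_r$ matrices occur. Suitable multiples of them are the required $Q^{(j)}$.
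\end{proof}

\begin{proof}[Proof of Lemma \ref{tri}]
We use the cutting lemma \cite[Theorem 6.5.3]{Mat}: given $n$ hyperplanes in $\R^d$ and $1<b\le n$, the space can be divided into at most $C(d)b^d$ generalized simplices, the interior of each of which meets at most $n/b$ of the hyperplanes. We need only that these cells are closed convex sets with nonempty interior.

Normalize so that $\langle c_i,u_i\rangle=1$. Choose $\theta_i\in[1/(3d),1/(2d)]$ so that the hyperplanes $\{u:\langle c_i,u\rangle=\pm\theta_i\}$ are all distinct. Draw an arrow $i\to j$ if $i\ne j$ and $|\langle c_i,u_j\rangle|>\theta_i$.

Any $d+1$ indices contain an arrow. Otherwise the matrix $(\langle c_i,u_j\rangle)$ of order $d+1$ would be strictly diagonally dominant, although its rank is at most $d$. By averaging, any set of $m\ge d+1$ indices contains at least $m(m-1)/(d(d+1))\ge\eta m^2$ arrows, where $\eta=(d+1)^{-2}$.

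Take such a set with $m\ge 2/\eta$, and apply the cutting lemma to its $2m$ hyperplanes with $b=4/\eta$. The number of cells is at most a constant $B=B(d)$. Assign each $u_j$ to a cell containing it. Discard $i\to j$ if one of the two hyperplanes of $i$ meets the interior of the cell of $u_j$. At most $\eta m^2/2$ arrows are discarded, so some cell $D$ receives at least $\eta m^2/(2B)$ of the others. Let $U$ and $V$ be the sets of their tails and heads. Each has at least $\eta m/(2B)$ elements.

For $i\in U$, the cell $D$ contains a point at which $|\langle c_i,\cdot\rangle|>\theta_i$, and its interior meets neither hyperplane of $i$. Hence $|\langle c_i,\cdot\rangle|\ge\theta_i$ on $D$. In particular,
\begin{equation}\label{bip}
|\langle c_i,u_j\rangle|\ge1/(3d)\qquad\text{for all }i\in U,\ j\in V.
\end{equation}
Put $\delta=\eta/(8B)$. Passing to subsets, we see that every set of $m\ge1/\delta$ indices contains disjoint sets $U$ and $V$, each of size at least $\delta m$, that satisfy \eqref{bip}. Place $U$ before $V$, and repeat the argument inside each of them. By induction, every set of at least $\delta^{-j}$ indices contains $2^j$ indices ordered as required. Taking $j=\lceil\log_2k\rceil$ completes the proof.
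\end{proof}

\end{document}
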